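# One Symbolic Analysis per Bit: Entropic Optimal Transport at the Newton Rate with Frozen Sparsity Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Newton solvers for entropic-regularized optimal transport (OT) need a serial symbolic analysis whenever the pattern of the sparsified Hessian changes. The GPU solver cuRegOT therefore keeps each pattern for several iterations, but it is not known how long a pattern can be kept without slowing convergence. The best worst-case guarantees for Newton-type methods take $\widetilde O(1/\eta)$ iterations at regularization $\eta$ and use a new Hessian in each. We show that this iteration count can be attained with a number of patterns that does not depend on $\eta$. For every $n\times m$ problem with costs in $[0,1]$, our algorithm reaches marginal error $\delta$ in $O(\eta^{-1}\log(n+m)\log(1/(\eta\delta)))$ iterations, using $\lceil\log_2(3/\delta)\rceil$ patterns of nearly linear size. With any prescribed number $P$ of patterns, it takes $\widetilde O(\eta^{-1}\delta^{-1/(P+1)})$ iterations. The Hessian may change by a factor exponential in $1/\eta$ while one pattern is in use. We prove that all new curvature is dominated by a diagonal matrix whose trace is bounded by the optimality gap, and we design an accelerated method that exploits this bound. Between pattern changes, an iteration consists of eight Sinkhorn-type matrix–vector products and a fixed sequence of $\widetilde O(n+m)$ further operations.

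## 1 Introduction

Optimal transport compares two distributions through the cheapest way of moving one onto the other. Large problems are usually solved with entropic regularization (Cuturi, 2013). Given a cost matrix $M\in[0,1]^{n\times m}$, positive probability vectors $a$ and $b$, and $0<\eta\le1$, one minimizes the dual objective

$$
f(\alpha,\beta)=\eta\sum_{i,j}T_{ij}-\alpha^Ta-\beta^Tb,\qquad T_{ij}=\exp\{(\alpha_i+\beta_j-M_{ij})/\eta\}. \tag{1}
$$

Accuracy is commonly measured by the marginal error $\|T\mathbf 1-a\|_1+\|T^T\mathbf 1-b\|_1$. We write $N=n+m$. The notation $\widetilde O$ hides polylogarithmic factors in $N$, $1/\eta$ and the inverse accuracy.

The Sinkhorn algorithm minimizes (1) using only matrix–vector products, but it can be very slow when $\eta$ is small. Sparse Newton methods address this by factorizing a sparse approximation of the Hessian. Each new sparsity pattern, however, must first be reordered and analyzed symbolically.

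Qiu (2026) identifies this step as the bottleneck on GPUs. His solver, cuRegOT, keeps each pattern for $S$ iterations and inserts Sinkhorn steps when the pattern is renewed. The reuse is motivated by the observation that transport plans change slowly, and $S$ is tuned experimentally. The accompanying convergence theorem holds for an essentially arbitrary pattern, and its iteration bound can be exponential in $1/\eta$. This leaves the central question open: *how many symbolic analyses are needed to converge at the rate of a Newton method?*

The benchmark is the box-constrained Newton method (Cohen et al., 2017; Allen-Zhu et al., 2017), which reaches high accuracy in $\widetilde O(1/\eta)$ iterations. Its analysis trusts a Hessian only within distance $O(\eta)$ of the current dual variables, so it calls for $\widetilde O(1/\eta)$ Hessians.

This article shows that **one pattern per bit of accuracy is enough**, regardless of $\eta$, the problem size, the costs and the marginals. Table 1 gives the comparison, and Theorem 5.3 is the formal statement.

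**Table 1.** Worst-case guarantees for marginal error $\delta$. Here $\kappa$ is the ratio of the extreme Hessian eigenvalues over the initial level set, which can be $\exp(\Omega(1/\eta))$.

| Method | Iterations | Hessian patterns |
|---|---|---|
| cuRegOT (Qiu, 2026) | $\widetilde O(\kappa^5)$ | $\widetilde O(\kappa^5/S)$ |
| Box-constrained Newton | $\widetilde O(1/\eta)$ | $\widetilde O(1/\eta)$ |
| This article | $O(\eta^{-1}\log N\log\frac1{\eta\delta})$ | $\lceil\log_2(3/\delta)\rceil$ |
| This article, any $P\ge0$ | $\widetilde O(\eta^{-1}\delta^{-1/(P+1)})$ | $P$ |

The algorithm rests on three designs: (1) a diagonal matrix that compensates for everything a frozen pattern misses; (2) a momentum scheme that remains accelerated while this diagonal moves; and (3) a sparse subproblem that can be solved without altering the pattern. We also show that a single preprocessing of the frozen matrix gives a nearly linear solver for all of its diagonal shifts, which removes fill-in as an obstacle.

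## 2 Related Work

**Entropic-regularized OT.** For general costs, the guarantees for Sinkhorn and accelerated gradient methods are either polynomial in the inverse accuracy (Altschuler et al., 2017; Dvurechensky et al., 2018) or exponential in $1/\eta$ (Franklin and Lorenz, 1989). Linear rates with polynomial dependence on $1/\eta$ are known under regularity assumptions (Chizat et al., 2024). Box-constrained Newton methods need no such assumptions, and Blanchet et al. (2024) apply them to OT. He (2026) gives iteration lower bounds for these methods. Interior point methods with dynamic data structures have better sequential running times when $\eta$ is small (van den Brand et al., 2020; Chen et al., 2022). They take polynomially many steps in $N$ and continually modify combinatorial structures. We do not improve their sequential bounds.

**Sparse Newton and GPU solvers.** Hessian sparsification for (1) is developed by Tang et al. (2024), Tang and Qiu (2024), Wang and Qiu (2025) and Pan et al. (2026). Ye et al. (2026) exploit block sparsity within Sinkhorn iterations. The pattern reuse studied here is that of Qiu (2026), and we retain the idea of pairing each renewal with a Sinkhorn step.

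**Reuse of curvature and acceleration.** Doikov et al. (2023) analyze lazy Hessian updates through Lipschitz continuity of the Hessian. Our frozen matrix need not stay close to the true Hessian. Our momentum scheme is a form of accelerated dual averaging (Nesterov, 2005; Tseng, 2008). Its coupling term is inspired by the area-convex regularizer of Sherman (2017), which Jambulapati et al. (2019) apply to approximate OT and which Cohen et al. (2021) and Jambulapati and Tian (2023) simplify. That regularizer weights squared potentials by the marginals of the plan, and it gives rates polynomial in the inverse accuracy. We weight them by the marginals of the squared Hellinger *change* in the plan. These weights shrink with the optimality gap, which produces a linear rate.

## 3 Motivation and Preliminaries

### 3.1 The Dual Problem and Its Sparsified Hessians

We regard the rows and columns as $N$ distinct vertices and use the variable $x=(\alpha,-\beta)/\eta\in\mathbb R^N$. For an entry $e=(i,j)$, let $u_e(x)=x_i-x_j$. With $c=(a,-b)$, the scaled objective $F=f/\eta$ is

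$$
F(x)=\sum_eT_e(x)-c^Tx,\qquad T_e(x)=\exp\{u_e(x)-M_e/\eta\}.
$$

Its minimum is $F^*$ and the optimal plan is $T^*$. Let $\operatorname{div}T$ list the row sums of $T$ followed by its negated column sums. Then

$$
\nabla F(x)=\operatorname{div}T(x)-c,\qquad \nabla^2F(x)=L(T(x)),\qquad v^TL(T)v=\sum_eT_eu_e(v)^2 .
$$

We write $\|v\|_A^2=v^TAv$, and $\|\cdot\|$ is the Euclidean norm. Powers and scalar functions of vectors are taken entrywise. Costs are counted in exact real arithmetic, with elementary functions at unit cost.

A *Sinkhorn sweep* minimizes $F$ over $\alpha$ and then over $\beta$. Set $R=1/\eta$. A standard argument, recalled in Appendix A.1, shows that any point $\bar x$ produced by a sweep satisfies

$$
\sum_eT_e(\bar x)=1,\qquad F(\bar x)-F^*\le2R,\qquad F(\bar x+x^*)=F^*\ \text{ for some }\|x^*\|_\infty\le R. \tag{2}
$$

Fix such a base point, put $w=T(\bar x)$, and let $\Delta\ge F(\bar x)-F^*$ be a positive bound on the gap. We call a symmetric matrix $A$ *admissible* if it has nonpositive off-diagonal entries and nonnegative row sums, and

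$$
\tfrac12\|v\|_{L(w)}^2\le\|v\|_A^2\le2\|v\|_{L(w)}^2+2\Delta\|v\|_\infty^2\qquad\text{for all }v. \tag{3}
$$

There are two natural choices.

- **Spectral sparsification.** Every graph Laplacian $L$ has a reweighted subgraph with $O(N\log N)$ edges whose Laplacian $A$ satisfies $\frac12L\preceq A\preceq2L$. It can be computed with high probability in time nearly linear in the number of edges (Spielman and Srivastava, 2011; Koutis et al., 2016). This choice is always admissible.
- **Dropping entries.** The rule used in cuRegOT keeps the diagonal and the entries in a set $\Omega$, such as the largest ones. This gives
$$
\|v\|_{H_\Omega}^2=\sum_{e\in\Omega}w_eu_e(v)^2+\sum_{(i,j)\notin\Omega}w_{ij}(v_i^2+v_j^2).
$$
Since $u_e(v)^2\le2(v_i^2+v_j^2)$, this matrix is admissible whenever the dropped mass is at most $\Delta$. In particular, the diagonal matrix $H_\emptyset$ is admissible when $\Delta\ge1$.

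### 3.2 Challenges in Reusing a Pattern

Long reuse cannot be justified by stability of the Hessian. Take

$$
M=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad a=(3/4,1/4),\qquad b=(1/2,1/2).
$$

After one sweep from zero, the off-diagonal entries have total mass at most $2\exp(-1/\eta)$, whereas $T^*_{12}\ge1/4$. The curvature along the indicator of the first row and first column therefore grows by a factor of at least $\exp(1/\eta)/8$. In a large problem, many entries can grow in this way at different times, all outside the frozen pattern.

A second difficulty is that (2) bounds the distance to the optimum in the maximum norm. Converting this to a Euclidean bound in a standard accelerated analysis costs a factor $\sqrt N$.

## 4 Method: The Frozen-Pattern Solver

### 4.1 Overview

The solver runs in epochs. Each epoch starts with a Sinkhorn sweep, forms one admissible matrix $A$, and reduces the gap bound from $\Delta$ to $q\Delta$, where $0<q\le1/4$ is chosen by the user.

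- Curvature that appears during the epoch is absorbed by a diagonal matrix (Section 4.2).
- The gradient is modified to offset the motion of this diagonal (Section 4.3).
- Every linear system in the epoch is a multiple of $A$ plus a diagonal matrix (Section 4.4).

Within an epoch, $x$, $y$ and $z$ denote displacements from $\bar x$, and $\phi(x)=F(\bar x+x)-F^*$.

### 4.2 Diagonal Compensation of a Frozen Pattern

We measure how far the plan has moved through its square root:

$$
\sigma_e(x)=\sqrt{T_e(\bar x+x)}-\sqrt{w_e},\qquad d_v(x)=\sum_{e\ni v}\sigma_e(x)^2,\qquad D(x)=\operatorname{diag}(d(x)).
$$

**Theorem 4.1.** *For every $x\in\mathbb R^N$,*

$$
\nabla^2F(\bar x+x)\preceq2L(w)+4D(x),\qquad \operatorname{tr}D(x)\le4\phi(x)+4\Delta.
$$

On the whole level set $\{\phi\le\Delta\}$, the frozen Hessian thus misses only a diagonal of trace $O(\Delta)$. Individual entries of the plan may change without bound, but the new mass they carry is small in total. The trace is the relevant quantity because $\|x^*\|_D^2\le R^2\operatorname{tr}D$, with no dependence on $N$.

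### 4.3 Acceleration with a Moving Diagonal

Theorem 4.1 suggests taking accelerated steps in the metric $A+D(x)$. However, the mass of $D(x)$ moves between vertices, so a single diagonal matrix that dominates it throughout the epoch may have a much larger trace. We let the metric move and account for its motion in the objective. Set

$$
\gamma=\frac q{100},\quad \bar R=R\log\frac{300N}q,\quad \mu=\frac\gamma{\bar R^2},\quad \theta=\frac{\sqrt\mu}8,\quad \lambda=\frac{\gamma\Delta}N,\quad S=\Big\lceil\frac2\theta\log\frac{17}q\Big\rceil, \tag{4}
$$

and define

$$
\begin{aligned}
\Psi(x,z)&=\phi(x)-\mu\|z\|_{D(x)}^2,\\
\rho(z)&=\mu\|z\|_A^2+\lambda\sum_v\big(\cosh(z_v/R)-1\big),\\
Q(z;G,y)&=G^Tz+\rho(z)+\mu\|z\|_{D(y)}^2 .
\end{aligned}
$$

The term $\mu\|z\|_D^2$ enters $\Psi$ and $Q$ with opposite signs, so the first-order effects of changing $D$ cancel in the analysis. The $\cosh$ term keeps the iterates bounded in the maximum norm without adding off-diagonal entries.

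---

**Algorithm 1.** One epoch of the frozen-pattern solver.

**Input:** a point with gap at most $\Delta$, and $q\in(0,1/4]$.

1. Apply a Sinkhorn sweep to obtain $\bar x$.
2. Form an admissible $A$ and analyze its pattern.
3. Set $x_0=y_0=z_0=G_0=0$.
4. For $k=1,\dots,S$:
   - $y_k=(1-\theta)x_{k-1}+\theta z_{k-1}$;
   - $\widetilde G_k=(1-\theta)G_{k-1}+\theta\nabla_x\Psi(y_k,z_{k-1})$;
   - find $z_k$ whose residual $\pi_k=\nabla_zQ(z_k;\widetilde G_k,y_k)$ satisfies $\|\pi_k\|_\infty\le\theta\lambda/(2\bar R)$;
   - $G_k=\widetilde G_k-\pi_k$ and $x_k=(1-\theta)x_{k-1}+\theta z_k$.

**Output:** $\bar x+x_S$.

---

Subtracting $\pi_k$ makes $z_k$ the exact minimizer of $Q(\cdot\,;G_k,y_k)$.

The dense work is of Sinkhorn type. With $s_{ij}=\mu(z_i^2+z_j^2)$,

$$
\nabla_x\Psi(y,z)=\operatorname{div}\big[(1-s)\odot T(\bar x+y)+s\odot T(\bar x+y/2)\big]-c, \tag{5}
$$

and $d(y)$ lists the row and column sums of $T(\bar x+y)-2T(\bar x+y/2)+w$. Both quantities can be obtained from eight products with the kernel $\exp(-M/\eta)$ or its transpose, or from one fused pass over $M$.

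### 4.4 The Sparse Subproblem on a Fixed Pattern

With $h=z/R$, the equation $\nabla_zQ=0$ reads

$$
Kh+\sinh h=p,\qquad K=\frac{2\mu R^2}\lambda\big(A+D(y_k)\big),\qquad p=-\frac R\lambda\widetilde G_k, \tag{6}
$$

and the required tolerance is $\tau=\theta R/(2\bar R)$. A discrete maximum principle allows us to solve it with a short sequence of Newton steps.

**Theorem 4.2.** *Let $K$ be symmetric with nonpositive off-diagonal entries and nonnegative row sums, and let $0<\tau\le1$. A vector $h$ with $\|Kh+\sinh h-p\|_\infty\le\tau$ can be found with $O(\log((2+\|p\|_\infty)/\tau))$ linear solves. Each system matrix is $K$ plus a diagonal matrix with entries in $[1,6(1+\|p\|_\infty)]$. Each solve may leave a residual of maximum norm $\tau/(100(1+\|p\|_\infty))$.*

One symbolic Cholesky analysis therefore serves the entire epoch.

## 5 Theoretical Analysis

### 5.1 Computational Complexity

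A sparse matrix can have a dense Cholesky factor. The next theorem provides an alternative that keeps the separation between a symbolic and a numerical phase. It uses the recursive preconditioning of Spielman and Teng (2014). The additional observation is that one preconditioning chain serves all diagonal shifts.

**Theorem 5.1.** *Let $A$ be an $N\times N$ symmetric matrix with nonpositive off-diagonal entries, nonnegative row sums, and at most $s\ge N$ nonzeros. A randomized preprocessing of expected cost $\widetilde O(s)$ produces a fixed sequence of $\widetilde O(s)$ arithmetic operations with the following property. With high probability, simultaneously for all positive diagonal matrices $D$, the sequence maps $(D,v)$ to $Z_Dv$, where*

$$
\tfrac12(A+D)^{-1}\preceq Z_D\preceq\tfrac32(A+D)^{-1}.
$$

The sequence involves no pivoting, sampling or branching. Table 2 lists the resulting costs when $A$ is a spectral sparsifier, with details in Appendix A.7.

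**Table 2.** Costs of the operations in Algorithm 1.

| Operation | Frequency | Work |
|---|---|---|
| Sparsification | once per epoch | $\widetilde O(nm)$ |
| Symbolic phase (Theorem 5.1) | once per epoch | $\widetilde O(N)$ |
| Gradient (5) and diagonal | once per iteration | 8 kernel products and $O(N)$ |
| Subproblem (6) | once per iteration | $\widetilde O(N)$ |

### 5.2 Convergence of the Algorithm

The following results are deterministic once the admissible matrices are given.

**Theorem 5.2.** *If the input of Algorithm 1 has gap at most $\Delta$, then its output has gap at most $q\Delta$. The epoch uses one matrix $A$ and*

$$
S=O\big(\eta^{-1}q^{-1/2}\log(N/q)\log(1/q)\big)
$$

*iterations.*

The complete solver starts with a sweep from an arbitrary point. Given an integer $P\ge0$, it sets $j_0=\lceil\log_{1/q}(2/\eta)\rceil$ and runs Algorithm 1 with $\Delta=q^j$ for $j=-j_0,\dots,P$. For $j\le0$ it uses the diagonal matrix $H_\emptyset$, which needs no analysis. For $j\ge1$ it uses a spectral sparsifier.

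**Theorem 5.3.** *Let $M\in[0,1]^{n\times m}$, $0<\eta\le1$, $0<q\le1/4$ and $\varepsilon=q^{P+1}$. The solver returns a point with*

$$
F-F^*\le\varepsilon,\qquad \|T-T^*\|_1\le3\sqrt\varepsilon,\qquad \text{marginal error}\le6\sqrt\varepsilon .
$$

*It analyzes $P$ patterns, each with $O(N\log N)$ entries, and its total number of iterations is*

$$
O\Big(\frac1\eta\,\varepsilon^{-1/(2P+2)}\,\log\frac Nq\,\log\frac1{\eta\varepsilon}\Big).
$$

*In particular, with $q=1/4$, marginal error $\delta\le1/2$ is reached with $\lceil\log_2(3/\delta)\rceil$ symbolic analyses and $O(\eta^{-1}\log N\log(1/(\eta\delta)))$ iterations.*

The reuse length can thus grow in proportion to $1/\eta$, while the iteration bound still matches that of box-constrained Newton up to logarithmic factors. Even a constant number of patterns helps: the dependence on $\delta$ improves from $\delta^{-1}$ with none to $\delta^{-1/2}$ with one and $\delta^{-1/3}$ with two.

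If one kernel product costs $\mathcal T$, the total work for $q=1/4$ is $\widetilde O(nm+(\mathcal T+N)/\eta)$. A fast kernel transform therefore reduces the cost of every iteration, and individual entries of $M$ are needed only at the $P$ renewals.

## 6 Conclusion

The worst-case iteration bound of Newton-type methods for entropic OT can be attained with one sparsity pattern per bit of accuracy. The reason is that the optimality gap controls the Hellinger movement of the plan, and hence the trace of the curvature that a frozen pattern misses.

The guarantee is for Algorithm 1, not for the quasi-Newton update of cuRegOT. The constants in (4) are conservative, and we report no experiments or floating-point analysis. Theorem 5.1 bounds work but does not give polylogarithmic parallel depth. Whether the tradeoff between patterns and iterations in Theorem 5.3 is optimal remains open.

## Appendix A: Theoretical Analysis Details

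### A.1 Proof of (2)

After the row update,

$$
\alpha_i/\eta-\log a_i=-\log\sum_j\exp\{(\beta_j-M_{ij})/\eta\}.
$$

As $i$ varies, these numbers lie in an interval of length $1/\eta$. The same holds at an optimum $(\alpha^*,\beta^*)$. Hence the entries of $\alpha-\alpha^*$ lie in an interval of length $2$. Adding a constant to $\alpha^*$ and subtracting it from $\beta^*$, we may assume $\|\alpha-\alpha^*\|_\infty\le1$.

The column update is nonexpansive in the maximum norm and sends $\alpha^*$ to $\beta^*$. Thus $\|\beta-\beta^*\|_\infty\le1$ after the sweep, which gives $\|x^*\|_\infty\le R$. The column sums now equal $b$, so the total mass is one. Finally, $F(\bar x)-F^*=c^Tx^*\le2R$. ∎

### A.2 Proof of Theorem 4.1

We first prove a lemma that is also used for Theorem 5.2.

**Lemma A.1.** *Fix numbers $s_e\in[0,1/2]$ and an admissible $A$. Let $\Phi(x)=\phi(x)-\sum_es_e\sigma_e(x)^2$ and $\mathcal B(x,y)=\Phi(x)-\Phi(y)-\nabla\Phi(y)^T(x-y)$. Then*

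*(a) $\mathcal B(x,y)\ge\sum_e(1-s_e)(\sigma_e(x)-\sigma_e(y))^2$ for all $x,y$;*

*(b) $\mathcal B(x,y)\le4\|x-y\|_{A+D(y)}^2$ whenever $\|x-y\|_\infty\le1/2$.*

*Proof.* Let $r_e(x)=\sqrt{w_e}\exp(u_e(x)/2)$. Up to an affine function, $\Phi$ equals $\sum_e[(1-s_e)r_e^2+2s_e\sqrt{w_e}\,r_e]$. With $t_e=u_e(x-y)$ and $\psi(t)=\exp(t)-1-t$, it follows that

$$
\mathcal B(x,y)=\sum_e\Big[(1-s_e)r_e(y)^2\psi(t_e)+2s_e\sqrt{w_e}\,r_e(y)\psi(t_e/2)\Big].
$$

We have $\psi(t)-(\exp(t/2)-1)^2=2\psi(t/2)\ge0$, which proves (a).

In (b) we have $|t_e|\le1$, so $\psi(t_e)\le t_e^2$ and $\psi(t_e/2)\le t_e^2/4$. Both $r_e(y)$ and $\sqrt{w_e}$ are at most $\sqrt{w_e}+|\sigma_e(y)|$. Therefore

$$
\mathcal B(x,y)\le\sum_e2\big(w_e+\sigma_e(y)^2\big)t_e^2\le2\|x-y\|_{L(w)}^2+4\|x-y\|_{D(y)}^2,
$$

and $L(w)\preceq2A$ by (3). ∎

Apply (a) with $s=0$ and $y=x^*$, where $\phi$ and its gradient vanish. This gives

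$$
\|\sigma(x)-\sigma(x^*)\|^2\le\phi(x). \tag{7}
$$

Since $\sigma(0)=0$ and $\phi(0)\le\Delta$, we obtain

$$
\|\sigma(x^*)\|^2\le\Delta,\qquad \|\sigma(x)\|^2\le2\phi(x)+2\Delta. \tag{8}
$$

The trace bound follows from $\operatorname{tr}D(x)=2\|\sigma(x)\|^2$. The matrix inequality follows from $T_e(\bar x+x)\le2w_e+2\sigma_e(x)^2$ and $u_e(v)^2\le2(v_i^2+v_j^2)$. ∎

### A.3 Proof of Theorem 4.2

If $|h_v|=\|h\|_\infty$, then $h_v(Kh)_v\ge0$ by the sign conditions on $K$. We refer to this as the maximum principle.

For $\nu\ge1$, define

$$
\mathrm{res}=Kh+\nu\sinh h-p,\qquad \varrho=\max_v\frac{|\mathrm{res}_v|}{\nu\cosh h_v}.
$$

Start from $h=0$ and $\nu=\max\{1,2\|p\|_\infty\}$, so that $\varrho\le1/2$. Let $\xi=\tau/(100(1+\|p\|_\infty))$.

*Newton step.* Solve $(K+\nu\operatorname{diag}(\cosh h))\zeta=-\mathrm{res}$ up to a residual of maximum norm $\xi$, and replace $h$ by $h+\zeta$. The maximum principle applied to $\zeta$ gives $\|\zeta\|_\infty\le\varrho+\xi$. By Taylor's theorem,

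$$
|\sinh(h_v+\zeta_v)-\sinh h_v-\zeta_v\cosh h_v|\le\tfrac12\zeta_v^2\exp(|\zeta_v|)\cosh(h_v+\zeta_v).
$$

If $\varrho\le1/2$, the new relative residual therefore satisfies

$$
\varrho^+\le\tfrac12(\varrho+\xi)^2\exp(\varrho+\xi)+\xi\le0.84\varrho^2+2\xi\le\tfrac14. \tag{9}
$$

*Continuation.* Next replace $\nu$ by $\max\{1,5\nu/6\}$. Since $|\sinh|\le\cosh$, the relative residual becomes at most $\frac65\cdot\frac14+\frac15=\frac12$. We can thus alternate the two operations, reaching $\nu=1$ after $O(\log(2+\|p\|_\infty))$ rounds. By (9), another $O(\log(1/\xi))$ Newton steps give $\varrho\le3\xi$.

*Size of the iterates.* Suppose $\varrho\le1/2$ and $|h_v|=\|h\|_\infty$. The maximum principle gives $\nu|\sinh h_v|\le\|p\|_\infty+\frac12\nu\cosh h_v$. Using $\cosh\le1+|\sinh|$, we get

$$
\nu\cosh\|h\|_\infty\le2(\nu+\|p\|_\infty).
$$

This proves the stated bound on the diagonal entries. At $\nu=1$, it also shows that the final residual is at most $6\xi(1+\|p\|_\infty)\le\tau$. ∎

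### A.4 Proof of Theorem 5.1

Move the row sums of $A$ into $D$ and treat connected components separately. We may then assume that $A$ is the Laplacian of a connected graph.

We use the following result (Spielman and Teng, 2014; Koutis et al., 2014). Given a connected Laplacian $A$ with at most $s$ edges and $N$ vertices, and given $k>1$, one can compute in expected time $\widetilde O(s)$ a Laplacian $A'$ such that

- $A'\preceq A\preceq kA'$, and
- the graph of $A'$ is a spanning tree plus at most $s\ell/k$ edges.

Here $\ell$ is polylogarithmic in $N$ and in the inverse failure probability. Repeatedly eliminating vertices of degree one or two from $A'$ leaves a nonempty vertex set $J$ and a Schur complement $A_1$. The latter is a connected Laplacian of size $O(1+s\ell/k)$. Let $I$ be the eliminated set. None of these choices depends on $D$.

*The shifted Schur complement.* Performing the same eliminations on $A'+D$ creates the same pattern. Let $\Sigma$ be the resulting Schur complement. Then

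$$
E:=\Sigma-A_1=D_J+A'_{JI}\big[(A'_{II})^{-1}-(A'_{II}+D_I)^{-1}\big]A'_{IJ}.
$$

The bracket is positive semidefinite. It also equals $(A'_{II})^{-1}D_I(A'_{II}+D_I)^{-1}$, which is entrywise nonnegative because inverses of nonsingular M-matrices are. Hence $E$ is positive semidefinite and entrywise nonnegative.

Set $D_1=\operatorname{diag}(E\mathbf 1)=\operatorname{diag}(\Sigma\mathbf 1)$. This is a positive diagonal matrix, and $D_1-E$ is a Laplacian. The off-diagonal entries of $\Sigma$ are nonpositive, so $E_{uv}\le|(A_1)_{uv}|$ for $u\ne v$. Thus $0\preceq D_1-E\preceq A_1\preceq\Sigma$, and

$$
\Sigma\preceq A_1+D_1\preceq2\Sigma. \tag{10}
$$

*Recursion.* Apply the construction recursively to $A_1$, and use its operator for $A_1+D_1$ in place of $\Sigma^{-1}$ in the block inverse of $A'+D$. By (10) and $A'+D\preceq A+D\preceq k(A'+D)$, the resulting symmetric operator $Z'$ satisfies

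$$
\tfrac14(A+D)^{-1}\preceq Z'\preceq\tfrac{3k}2(A+D)^{-1}.
$$

Then $O(\sqrt k)$ Chebyshev steps preconditioned by $Z'$ yield the required $Z_D$. Their coefficients depend only on $k$.

Stop the recursion at size $k$, where we use dense elimination. Above that size, the operation count obeys $\mathcal C(s)\le C\sqrt k\,[s+\mathcal C(Cs\ell/k)]$ for an absolute constant $C$. Taking $k$ to be a sufficiently large multiple of $\ell^2$ makes the work decrease geometrically from level to level. Hence $\mathcal C(s)=\widetilde O(s)$. ∎

### A.5 Proof of Theorem 5.2

By (4), we have $\gamma=\mu\bar R^2\le1/400$, $\bar R\ge3R$, $\theta\le1/2$ and $2\theta\bar R\le1/2$. Define

$$
V_k=\Psi(x_k,z_k)-G_k^T(z_k-x^*)-\rho(z_k),\qquad U_k=V_k+\tfrac12\|\sigma(x_k)-\sigma(y_k)\|^2+17\gamma\Delta.
$$

We prove by induction that

$$
\|x_k\|_\infty,\ \|z_k\|_\infty\le\bar R,\qquad \tfrac12\phi(x_k)\le U_k\le44\gamma\Delta+\exp(-\theta k/2)\Delta. \tag{11}
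$$

This holds for $k=0$ because $U_0=\phi(0)+17\gamma\Delta$. Note also that $z_0$ minimizes $Q(\cdot\,;G_0,y_0)$.

For the induction step, write $x,y^-,z,G,V,U$ for the quantities with index $k-1$, and put $y=y_k$ and $G^+=G_k$. We do not yet know that $z_k$ is bounded. We therefore let $z^+$ minimize $Q(\cdot\,;G^+,y)$ over the box $[-\bar R,\bar R]^N$, set $x^+=(1-\theta)x+\theta z^+$, and define $V^+$ and $U^+$ from $(x^+,y,z^+,G^+)$. Step 5 shows that $z^+=z_k$.

**Step 1: the regularizer at the optimum.** For $|u|\le2R$,

$$
|\exp(u/2)-1|\ge\frac{|u|}{2+|u|}\ge\frac{|u|}{4R}.
$$

Together with (8), this gives $\|x^*\|_{L(w)}^2\le16R^2\Delta$. By (3), $\|x^*\|_A^2\le34R^2\Delta$. Hence

$$
\rho(x^*)\le34\mu R^2\Delta+\lambda N(\cosh1-1)\le5\gamma\Delta. \tag{12}
$$

**Step 2: one momentum step.** Let $h=z^+-z$ and $\chi=(z^+)^2-z^2$, and set

$$
X=\|h\|_{A+D(y^-)},\qquad Y=\|h\|_{A+D(y)},
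$$

$$
\ell_0=\|\sigma(x)-\sigma(y^-)\|,\qquad \ell_1=\|\sigma(y)-\sigma(x)\|,\qquad \ell_2=\|\sigma(x^+)-\sigma(y)\|.
$$

Lemma A.1 applies to $\Psi(\cdot,z)$, since its weights satisfy $s_{ij}=\mu(z_i^2+z_j^2)\le2\gamma$. Let $g=\nabla_x\Psi(y,z)$ and $\mathrm{lin}(v)=\Psi(y,z)+g^T(v-y)$. Because $x^+-y=\theta h$ has maximum norm at most $1/2$, the lemma gives

$$
\Psi(x^+,z)\le\mathrm{lin}(x^+)+4\theta^2Y^2,\qquad \mathrm{lin}(x)\le\Psi(x,z)-\tfrac12\ell_1^2,\qquad \mathrm{lin}(x^*)\le\Psi(x^*,z)\le0.
$$

We also have the identities

$$
\mathrm{lin}(x^+)=(1-\theta)\mathrm{lin}(x)+\theta\,\mathrm{lin}(x^*)+\theta g^T(z^+-x^*),\qquad \Psi(x^+,z^+)=\Psi(x^+,z)-\mu\,d(x^+)^T\chi.
$$

Combining these,

$$
\Psi(x^+,z^+)\le(1-\theta)\big[\Psi(x,z)-\tfrac12\ell_1^2\big]+\theta g^T(z^+-x^*)+4\theta^2Y^2-\mu\,d(x^+)^T\chi. \tag{13}
$$

Since $z$ minimizes $Q(\cdot\,;G,y^-)$, strong convexity gives $Q(z^+;G,y^-)\ge Q(z;G,y^-)+\mu X^2$. Equivalently,

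$$
-G^Tz^+-\rho(z^+)\le-G^Tz-\rho(z)+\mu\,d(y^-)^T\chi-\mu X^2. \tag{14}
$$

Next, $G^+=(1-\theta)G+\theta g-\pi_k$, and $\pi_k^T(z^+-x^*)\le\theta\lambda N=\theta\gamma\Delta$. Substituting (13) and (14) into $V^+$ and using $\rho(z^+)\ge0$, we obtain

$$
\begin{aligned}
V^+\le{}&(1-\theta)\Big[V-\tfrac12\ell_1^2-\mu X^2+\mu\big(d(y^-)-d(x^+)\big)^T\chi\Big]\\
&+4\theta^2Y^2-\theta\mu\,d(x^+)^T\chi+\theta\gamma\Delta.
\end{aligned} \tag{15}
$$

**Step 3: the motion of the diagonal.** For $e=(i,j)$, let $\omega_e=(h_i^2+h_j^2)^{1/2}$. Then $\omega_e\le3\bar R$, and $|\chi_i+\chi_j|\le3\bar R\omega_e$ by the Cauchy–Schwarz inequality. Moreover, $\|h\|_{D(v)}=\|\omega\odot\sigma(v)\|$ for every $v$.

Put $\xi=\sigma(x^+)-\sigma(y^-)$, so that $\|\xi\|^2\le3(\ell_0^2+\ell_1^2+\ell_2^2)$. Then

$$
\begin{aligned}
\big(d(y^-)-d(x^+)\big)^T\chi&\le\sum_e\big(2|\sigma_e(y^-)||\xi_e|+\xi_e^2\big)\,3\bar R\omega_e\\
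&\le6\bar RX\|\xi\|+9\bar R^2\|\xi\|^2\\
&\le\tfrac12X^2+81\bar R^2(\ell_0^2+\ell_1^2+\ell_2^2).
\end{aligned}
$$

By (8) and $\chi\ge-\bar R^2$,

$$
-\mu\,d(x^+)^T\chi\le2\gamma\|\sigma(x^+)\|^2\le4\gamma\big(\phi(x^+)+\Delta\big).
$$

Inserting both estimates into (15) yields

$$
U^+\le(1-\theta)U+\theta\gamma\big(4\phi(x^+)+22\Delta\big)+\mathcal E, \tag{16}
$$

where, using $1-\theta\ge1/2$,

$$
\mathcal E=-\tfrac14(\ell_0^2+\ell_1^2+\mu X^2)+81\gamma(\ell_0^2+\ell_1^2)+\big(81\gamma+\tfrac12\big)\ell_2^2+4\theta^2Y^2.
$$

Both parts of Lemma A.1 with $s=0$ give $\ell_2^2\le4\theta^2Y^2$. The triangle inequality gives $Y\le X+3\bar R(\ell_0+\ell_1)$. Since $81\gamma+\frac12\le1$ and $\theta^2=\mu/64$, the last two terms of $\mathcal E$ sum to at most

$$
\tfrac\mu8Y^2\le\tfrac\mu4X^2+\tfrac92\gamma(\ell_0^2+\ell_1^2).
$$

As $85.5\gamma\le1/4$, we conclude that $\mathcal E\le0$.

**Step 4: a lower bound on the potential.** Let

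$$
\Gamma=\sum_v\Big[\cosh\frac{x_v^*}R-\cosh\frac{z_v^+}R-\frac{x_v^*-z_v^+}R\sinh\frac{z_v^+}R\Big].
$$

Each summand is nonnegative by convexity. The box contains $x^*$, so the optimality of $z^+$ gives $Q(x^*;G^+,y)-Q(z^+;G^+,y)\ge\lambda\Gamma$. Therefore

$$
V^+\ge\phi(x^+)-\mu\|z^+\|_{D(x^+)}^2-\mu\|x^*\|_{D(y)}^2-\rho(x^*)+\lambda\Gamma.
$$

The two weighted norms contribute at most

$$
2\gamma\|\sigma(x^+)\|^2+2\gamma\|\sigma(y)\|^2\le6\gamma\|\sigma(x^+)\|^2+4\gamma\ell_2^2\le12\gamma\big(\phi(x^+)+\Delta\big)+\tfrac12\ell_2^2 .
$$

With (12), this gives

$$
U^+\ge\tfrac12\phi(x^+)+\lambda\Gamma. \tag{17}
$$

**Step 5: closing the induction.** By (17), $4\gamma\phi(x^+)\le U^+/2$. Hence (16) becomes

$$
(1-\theta/2)(U^+-44\gamma\Delta)\le(1-\theta)(U-44\gamma\Delta).
$$

Since $(1-\theta)/(1-\theta/2)\le\exp(-\theta/2)$, the induction hypothesis gives

$$
U^+\le44\gamma\Delta+\exp(-\theta k/2)\Delta\le1.11\Delta.
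$$

Suppose that $|z_v^+|=\bar R$ for some $v$, and put $t=\bar R/R\ge3$. Because $|x_v^*|\le R$, the corresponding summand of $\Gamma$ is at least $1-\cosh t+(t-1)\sinh t\ge\sinh t$. Then (17) implies

$$
U^+\ge\frac{q\Delta}{100N}\sinh\Big(\log\frac{300N}q\Big)\ge1.49\Delta,
$$

a contradiction. Thus $z^+$ lies in the interior of the box and is the unique unconstrained minimizer of the strictly convex function $Q(\cdot\,;G_k,y_k)$. Hence $z^+=z_k$ and $x^+=x_k$, which proves (11).

Finally, (11) and (4) give

$$
\phi(x_S)\le88\gamma\Delta+2\exp(-\theta S/2)\Delta\le\big(0.88+\tfrac2{17}\big)q\Delta\le q\Delta.
$$

The bound on $S$ follows from $\theta=\sqrt q/(80\bar R)$. ∎

### A.6 Proof of Theorem 5.3

After the initial sweep, the gap is at most $2/\eta\le q^{-j_0}$ by (2). Later sweeps do not increase $F$. By Theorem 5.2 and induction, the epoch with index $j$ ends with gap at most $q^{j+1}$, so the final gap is at most $\varepsilon$. Only the epochs $j=1,\dots,P$ use a nondiagonal matrix.

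There are $j_0+P+1$ epochs, and $(j_0+P+1)\log(1/q)=O(\log(1/(\eta\varepsilon)))$. Multiplying the number of epochs by the bound on $S$ and using $q^{-1/2}=\varepsilon^{-1/(2P+2)}$ gives the iteration count.

By (7), the final plan satisfies $\|\sqrt T-\sqrt{T^*}\|\le\sqrt\varepsilon$. Since $\|\sqrt{T^*}\|=1$,

$$
\|T-T^*\|_1\le\|\sqrt T-\sqrt{T^*}\|\,\|\sqrt T+\sqrt{T^*}\|\le\sqrt\varepsilon\,(2+\sqrt\varepsilon)\le3\sqrt\varepsilon.
$$

The marginal error is at most twice this. For $q=1/4$, it is at most $3\cdot2^{-P}$, which proves the last assertion. The last row of Table 1 follows by taking $q=\min\{1/4,(\delta/6)^{2/(P+1)}\}$. ∎

### A.7 Complexity Analysis for Table 2

It remains to bound the cost of the subproblem. By (11), $\phi(x_k)\le3\Delta$. By (7), the plan at $\bar x+x_k$ therefore has mass at most $(1+\sqrt{3\Delta})^2$. Since $\|y_{k+1}-x_k\|_\infty\le1/2$, the plan at $\bar x+y_{k+1}$ has mass $O(1+\Delta)$. Formula (5) then gives $\|\nabla_x\Psi(y_{k+1},z_k)\|_\infty=O(1+\Delta)$, and the recursion for $\widetilde G_k$ gives $\|\widetilde G_k\|_\infty=O(1+\Delta)$.

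In all epochs, $\varepsilon\le\Delta\le2/(\eta q)$. Consequently $\|p\|_\infty$, $\|K\|$ and $1/\tau$ in (6) are bounded by a polynomial in $N/(\eta\varepsilon)$. So are the condition numbers and right-hand sides of the systems in Theorem 4.2. That theorem therefore requires $O(\log(N/(\eta\varepsilon)))$ solves. Its proof remains valid when $\|p\|_\infty$ is replaced by an upper bound, so the continuation schedule can be fixed in advance.

Richardson iteration with the operator of Theorem 5.1 halves the energy-norm error at each step. Hence $O(\log(N/(\eta\varepsilon)))$ steps suffice for each solve. Since $A$ has $O(N\log N)$ nonzeros, one subproblem costs $\widetilde O(N)$ operations. ∎
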